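# Iterative Machine Teaching without Omniscience

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative teacher feeds examples to a gradient student in order to reach a target model quickly. We ask how many rounds are lost when the teacher knows neither the student's parameters nor its features and can only request predictions. For pool-based teaching, we show that only logarithmic factors are lost. We construct an imitation teacher that never alters an example and, after a short exam, merely chooses between two fresh examples per round. It matches every omniscient teacher, including one that plans over the whole pool and reuses examples. Both teaching times are given by one formula in the student's spectrum and the target, up to logarithmic factors in the rounds and a constant factor in the accuracy. The student's feature map may be nonlinear and infinite dimensional. The upper bound covers noisy least squares and logistic regression with sub-Gaussian features. The lower bound also assumes independent principal components. On a two-dimensional problem, the standard greedy omniscient teacher needs nearly the square of our number of rounds.

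## 1 Introduction

Machine teaching asks for the least data that brings a student to a target (Goldman & Kearns, 1995; Zhu, 2015). Liu et al. (2017) posed this problem for students that run stochastic gradient descent (SGD), and called the least number of rounds the *iterative teaching dimension*. They proposed three teachers with decreasing access to the student: omniscient, surrogate and imitation.

Their exponential convergence theorems concern an omniscient teacher that can synthesize or rescale examples. Their experiments suggest much more. On an unmodified pool, the imitation teacher was almost as fast as the omniscient one, although it did not know the student's features. This is the setting that applications need:

- In model compression, the two models have different representations and the training data are given.
- In security, an outsider sees the predictions of a system but not its internals.

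Two questions follow. *How many rounds does the best omniscient teacher need on a pool of real examples? Can a teacher that sees only predictions do as well?*

We answer both. Theorem 3 bounds every omniscient teacher from below by an explicit quantity $\mathrm{TD}(\epsilon)$. Theorem 4 gives an efficient imitation teacher that attains this quantity up to logarithms. Together they show, for each student and each target separately, that knowledge of the student's internals saves only logarithmic factors (Theorem 5).

The teacher rests on two ideas. By symmetry of the kernel, the effect of an exam example on a candidate equals the effect of that candidate on the exam example. A short exam therefore reveals what every candidate would do. The teacher then measures the student's error by the cost of repairing it in the time that remains.

## 2 Related Work

**Iterative machine teaching.** Lessard et al. (2019) treat teaching as time-optimal control and show numerically that greedy synthesis can be far from optimal. Liu et al. (2021) obtain exponential convergence by synthesizing labels. Zhang et al. (2023) bound the time that greedy teaching of a kernel student needs to reach a stationary point. None of these works gives matching bounds for an unmodified pool.

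**Black-box teaching.** The closest result is by Liu et al. (2018), whose teacher reconstructs the student from its answers. Their analysis takes the two feature spaces to be finite dimensional and linearly related. It requires synthesized, combined or rescaled examples, and it does not compare with the best omniscient teacher. We need no relation between the two representations and no modified examples, and we prove near-optimality.

**Data selection.** Mindermann et al. (2022) select examples by their excess loss over a reference model, a rule close to the surrogate teacher. Ma et al. (2018) improve batch learners by choosing a subset of a sample. The use of two choices comes from Azar et al. (1999) and online thinning (Dwivedi et al., 2019). Lu et al. (2022) use online balancing to order examples for SGD.

**Techniques.** Exchanging the roles of training and validation points to estimate influence appears in Ko et al. (2024) and Jain et al. (2025), and is related to the Nyström method (Williams & Seeger, 2001). Our potential is modeled on the controllability Gramian (Kalman, 1960). The proofs use the small-ball method (Mendelson, 2015) and a restricted isometry argument (Baraniuk et al., 2008).

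## 3 Iterative Teaching of an Unknown Student

**Representation.** Examples $(x,y)$ are drawn independently from a distribution $P$. The student has a feature map $\varphi$ into a separable Hilbert space. Write $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ and $k_x=k(x,\cdot)$. Norms and inner products of functions are those of $L^2(P)$, and $|\cdot|$ is the Euclidean norm.

The operator $(Kg)(x)=\langle k_x,g\rangle$ has positive eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\psi_j$. Their closed span $\mathcal F$ is the closure of the student's model class.

**Algorithm.** The student predicts $f(x)=\langle w,\varphi(x)\rangle$ and starts at $f_{\rm init}$. Given $(x,y)$, it takes an SGD step
$$f\leftarrow f-\eta\,\ell'(f(x),y)\,k_x ,\tag{1}$$
where $\ell'$ is the derivative of the loss in its first argument.

**Target.** The target $f^*$ minimizes the expected loss over $\mathcal F$, and the *error* of the student is $\|f-f^*\|$. Put $\xi=\ell'(f^*(x),y)$, so that $\mathbb E[\xi h(x)]=0$ for all $h\in\mathcal F$. Also put
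$$D(f)=\mathbb E\big[(\ell'(f(x),y)-\xi)(f(x)-f^*(x))\big].$$

**Teaching protocol.** In each round the teacher chooses an example from the pool and a learning rate $\eta\le\bar\eta$, where $\bar\eta\le1$ is fixed. Every teacher knows $\ell$ and can evaluate $f^*$. An imitation teacher knows neither $\varphi$ nor $w$. It may query the current prediction $f(x)$, which does not change the student. We count rounds and queries separately.

**Assumptions.** For a constant $L\ge1$ we assume the following.

- **(A1) Features.** $\mathbb E\,k(x,x)\le1$, $\|f_{\rm init}-f^*\|\le L$, and each $h\in\mathcal F$ has sub-Gaussian norm at most $L\|h\|$.
- **(A2) Loss.** The loss is convex, $\ell'$ is 1-Lipschitz in its first argument, and $P(\ell'(a,y)=0\mid x)=0$ for every real $a$. For $f,h\in\mathcal F$,
$$\mathbb E[\ell'(f(x),y)^2h(x)^2]\le L(1+D(f))\|h\|^2,$$
and $D(f)\ge\|f-f^*\|^2/L$ whenever $\|f-f^*\|\le1$.
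- **(A3) Residuals.** $\mathbb E|\xi h(x)|\ge\|h\|/L$ for all $h\in\mathcal F$.

Condition (A3) plays the role of the pool volume of Liu et al. (2017). It is unchanged by invertible linear maps of the features, so it hides no condition number.

**Proposition 1.** *Assume (A1). After enlarging $L$, (A2) and (A3) hold for*

1. *the square loss $\frac12(f(x)-y)^2$, if $y-f^*(x)$ is independent of $x$, centered, atomless and of finite variance;*
2. *the logistic loss, for any distribution of labels with $\|f^*\|\le L$.*

*The new constant depends only on $L$ and, in the first case, on the noise distribution.*

Constants $c,C$, and those in $O(\cdot)$, depend only on $L$ and a failure probability $\delta$. They never depend on the dimension or the spectrum. All proofs are in Appendix A.

## 4 Teaching by an Omniscient Teacher

### 4.1 Intuition and the teaching dimension

Suppose that the teacher corrects the directions with $\lambda_j\ge1/\tau$ and ignores the rest. The remaining error and the effective number of directions are
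$$b(\tau)^2=\sum_j\frac{\langle f_{\rm init}-f^*,\psi_j\rangle^2}{1+\tau^2\lambda_j^2},\qquad d(\tau)=\sum_j\min\{1,\tau^2\lambda_j^2\}.$$

**Definition 2 (Spectral teaching dimension).** Let $\tau_\epsilon$ be the least $\tau\ge0$ with $b(\tau)\le\epsilon$. Define
$$\mathrm{TD}(\epsilon)=d(\tau_\epsilon)+\frac{\epsilon\,\tau_\epsilon}{\bar\eta}.$$

**Cost of directions.** The first term charges one example per effective direction.

**Cost of distance.** One step moves the prediction by about $\bar\eta/\tau$ in a direction with eigenvalue $1/\tau$. The second term is the time needed to travel a distance $\epsilon$ at that speed.

### 4.2 A lower bound for every teacher

Fix $G\ge1$. A *plan of $T$ rounds* is any function
$$f_{\rm init}-\sum_{t<T}a_tk_{x_t},\qquad \sum_{t<T}|a_t|\le G\bar\eta T,$$
where the $x_t$ are pool inputs and may repeat.

If $|\ell'|\le G$, every pool-based teacher produces a plan. This includes teachers that have unlimited computation, replace the labels, or shrink the feature vectors. For the logistic loss, $G=1$.

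For the square loss, every teacher that keeps the labels and takes stable steps, $\eta_tk(x_t,x_t)\le1$, produces a plan whenever $G\ge2\max_i|f_{\rm init}(x_i)-y_i|$. With sub-Gaussian noise, this maximum is $O(\sqrt{\log n})$ with high probability on a pool of size $n$.

The lower bound uses one more assumption, which holds for all centered Gaussian features.

- **(A4) Independence.** The variables $\psi_j(x)$ are independent and centered.

**Theorem 3 (Limit of omniscient teaching).** *Assume (A1) and (A4), and fix $\epsilon>0$. With probability at least $1-1/n$ over a pool of $n\ge3$ examples, every plan with error at most $\epsilon/2$ has*
$$T\ \ge\ c\left(\frac{d(\tau_\epsilon)}{\log n}+\frac{\epsilon\,\tau_\epsilon}{G\bar\eta\sqrt{\log n}}\right)\ \ge\ \frac{c\,\mathrm{TD}(\epsilon)}{G\log n}.$$

## 5 Teaching by an Imitation Teacher

### 5.1 Intuition and teaching algorithm

**Imitating the student.** The teacher first presents $N$ exam examples, with inputs $s_1,\dots,s_N$, at very small learning rates. By (1), the change in the prediction at $x$ reveals $k(s_j,x)$. Define
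$$\rho_x=N^{-1/2}\big(k(s_j,x)\big)_{j\le N},\qquad e=N^{-1/2}\big(f(s_j)-f^*(s_j)\big)_{j\le N}.$$
Since $k$ is symmetric, teaching $(x,y)$ later changes $e$ by exactly $-\eta\ell'\rho_x$. The teacher thus has an exact copy of the student on the exam.

**Ordering the errors.** Let $\tilde\Gamma$ estimate $\mathbb E\rho_x\rho_x^\top$. The teacher controls $e^\top(I+\tau^2\tilde\Gamma)^{-1}e$. This form discounts the directions in which the student moves quickly, since they can be repaired later. The parameter $\tau$ falls with the learning rate, so slow directions are taught first. A second term in the score, based on $f(x)-f^*(x)$, keeps the fast directions from drifting away in the meantime.

Below, $A$ is a large integer depending on $L$ and $\delta$, and $H$ is a constant that is large in terms of $A$, $L$ and $\delta$.

> **Algorithm 1: The imitation teacher**
>
> **Input:** an accuracy $\epsilon\le1$ and a budget $S\ge1$. Set
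> $$\Lambda=1+\log(S/\epsilon),\quad r=H\epsilon,\quad \theta=\frac1{H^2S\Lambda},\quad T=\lceil\Lambda/\theta\rceil,\quad N=AT.$$
>
> 1. Draw $N$ exam examples, $AN$ calibration inputs and $T$ pairs of candidate examples.
> 2. Teach each exam example with learning rate $\min\{\bar\eta,\epsilon/(N|\ell'|)\}$. Before and after each step, query the student on all the drawn inputs. This yields their vectors $\rho_x$.
> 3. Let $\tilde\Gamma$ be the average of $\rho_x\rho_x^\top$ over the calibration inputs, and let $e_0$ be the current value of $e$. Let $\tau_0$ be the least $\tau\in[0,S\bar\eta/\epsilon]$ with $e_0^\top(I+\tau^2\tilde\Gamma)^{-1}e_0\le A^2\epsilon^2$. Stop if there is none.
> 4. For $t=0,1,\dots$, while $\tau_t>1$:
>    - Set $\tau_{t+1}=(1-\theta)\tau_t$ and $\eta_t=A\theta r\tau_t$.
>    - Query the student $f_t$ on the next two candidates and compute
>    $$h_t(x)=\rho_x^\top(I+\tau_{t+1}^2\tilde\Gamma)^{-1}e_t+\frac{Ar}{\tau_{t+1}}\big(f_t(x)-f^*(x)\big).$$
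>    - Teach the candidate with the larger value of $\ell'(f_t(x),y)\,h_t(x)$, at rate $\eta_t$.
>    - Set $e_{t+1}=e_t-\eta_t\ell'(f_t(x),y)\rho_x$.

### 5.2 Optimality of the imitation teacher

**Theorem 4 (Teaching from predictions).** *Assume (A1)–(A3). Let $S\ge\max\{1,\mathrm{TD}(\epsilon)\}$ and $\epsilon\Lambda\le H^{-2}$. With probability at least $1-\delta$, Algorithm 1 ends with error at most $C\epsilon$. It uses $O(S\Lambda^2)$ rounds and $O(S\Lambda^2)$ examples, and every learning rate is at most $\bar\eta$. It makes $O(S^2\Lambda^4)$ queries during the exam and two per round afterwards.*

For small $\epsilon$, the condition on $\epsilon\Lambda$ excludes only budgets that are exponential in $1/\epsilon$. Combining the two bounds gives our main result.

**Theorem 5 (Omniscience saves only logarithms).** *Assume (A1)–(A4). Suppose that, with probability at least $1/2$ over a pool of $n\ge3$ examples, some plan of $T^*\ge1$ rounds has error at most $\epsilon$. Put $S=CGT^*\log n$, and suppose that $\epsilon\le1/2$ and $\epsilon\log(S/\epsilon)\le c$. Then, with probability at least $1-\delta$, Algorithm 1 with input $(2\epsilon,S)$ reaches error $O(\epsilon)$ in*
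$$O\big(T^*\cdot G\log n\cdot\log^2(S/\epsilon)\big)\ \text{rounds}.$$

The same algorithm serves every student that satisfies the assumptions. It is given nothing about the spectrum or the eigenfunctions.

**Corollary 6 (Exponential teaching on an unmodified pool).** *If the student has $p$ features, smallest eigenvalue $\lambda_{\min}$, and $|w_{\rm init}-w^*|\le1$, then for every $\epsilon$,*
$$\mathrm{TD}(\epsilon)\le p+\frac1{\bar\eta\sqrt{\lambda_{\min}}}.$$

The number of rounds is then polylogarithmic in $1/\epsilon$. Its dependence on $\lambda_{\min}$ is that of an accelerated method, although the student runs plain SGD.

### 5.3 What the result depends on

Consider the square loss with $\bar\eta=1$ and $x=(z_1,z_2)$ uniform on $\{\pm1\}^2$. For $\lambda\le1/18$, let
$$\varphi(x)=(z_1/\sqrt2,\ \sqrt\lambda z_2),\qquad f_{\rm init}=0,\qquad f^*=\sqrt\lambda z_2 ,$$
with independent label noise uniform on $[-1,1]$. The goal is error $\sqrt\lambda/2$. For small $\lambda$, Algorithm 1 reaches it in $O(\lambda^{-1/2}\log^2(1/\lambda))$ rounds. With the same input, it also succeeds for the student whose second feature is $3\sqrt\lambda z_2$.

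The omniscient teacher of Liu et al. (2017) picks the pool example that minimizes $|w_{t+1}-w^*|^2$. Their surrogate teacher maximizes $2\eta_t[\ell(f_t(x),y)-\ell(f^*(x),y)]-\eta_t^2|\nabla_w\ell|^2$.

**Proposition 7.** *In this problem, the following hold for all learning rates $\eta_t\in(0,1]$.*

1. *On a pool of at least $C\lambda^{-1/2}\log(1/\lambda)$ examples, with probability at least $1-\delta$, both of these greedy teachers need at least $1/(20\lambda)$ rounds.*
2. *A single sequence of examples and rates that succeeds for both students has length at least $\lambda^{-3/4}/16$.*
3. *If the noise is removed, every teacher that keeps the labels needs at least $1/(4\lambda)$ rounds.*

The speedup therefore needs a new selection rule, feedback from the student, and nonzero residuals. Some regularity of the features is needed as well.

**Proposition 8.** *For every $m\ge8$ there are $m$ students with $k(x,x)\le1$ and a common target on $m$ inputs, with the following property. For $\bar\eta=1$, each has a plan of one round with zero error. If the student is chosen uniformly, any imitation teacher using at most $m/8$ rounds leaves error above $1/(8m)$ with probability at least $7/8$.*

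## 6 Discussion

**Optimality of the teacher.** Our bounds match up to logarithms in the rounds and a constant in the accuracy. The comparison is with pool-based teachers. A teacher that synthesizes arbitrary feature vectors can be faster. Without (A4), Theorem 4 still holds, but we do not claim that it is optimal.

**Theoretical aspects.** The student's features are fixed during teaching. This includes the last layer of a network and SGD with any fixed positive definite preconditioner. Students that learn their features, and the hinge loss, are not covered.

**Practical aspects.** The teacher works with matrices of size $N$, whatever the student's dimension. It needs real-valued answers and control of the learning rate, which is small during the exam and then decays geometrically. We do not know whether the quadratic number of exam queries is necessary. We have not optimized the constants or run experiments.

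## 7 Concluding Remarks

Under (A1)–(A4), the pool-based iterative teaching dimension of SGD is $d(\tau_\epsilon)+\epsilon\tau_\epsilon/\bar\eta$, up to the factors stated above. A teacher can attain it using only the student's predictions and unmodified examples.

## References

- Azar, Y., Broder, A., Karlin, A., and Upfal, E. Balanced allocations. *SIAM J. Comput.*, 1999.
- Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- Dwivedi, R., Feldheim, O., Gurel-Gurevich, O., and Ramdas, A. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 2019.
- Goldman, S. and Kearns, M. On the complexity of teaching. *J. Comput. Syst. Sci.*, 1995.
- Jain, A., Montanari, A., and Sasoglu, E. Train on validation (ToV): Fast data selection with applications to fine-tuning. Preprint, 2025.
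- Kalman, R. Contributions to the theory of optimal control. *Bol. Soc. Mat. Mexicana*, 1960.
- Ko, M. et al. The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. *CVPR*, 2024.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Lessard, L., Zhang, X., and Zhu, X. An optimal control approach to sequential machine teaching. *AISTATS*, 2019.
- Liu, W., Dai, B., Humayun, A., Tay, C., Yu, C., Smith, L., Rehg, J., and Song, L. Iterative machine teaching. *ICML*, 2017.
- Liu, W., Dai, B., Li, X., Liu, Z., Rehg, J., and Song, L. Towards black-box iterative machine teaching. *ICML*, 2018.
- Liu, W., Liu, Z., Wang, H., Paull, L., Schölkopf, B., and Weller, A. Iterative teaching by label synthesis. *NeurIPS*, 2021.
- Lu, Y., Guo, W., and De Sa, C. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
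- Ma, Y., Nowak, R., Rigollet, P., Zhang, X., and Zhu, X. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- Mendelson, S. Learning without concentration. *J. ACM*, 2015.
- Mindermann, S. et al. Prioritized training on points that are learnable, worth learning, and not yet learnt. *ICML*, 2022.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- Williams, C. and Seeger, M. Using the Nyström method to speed up kernel machines. *NIPS*, 2001.
- Zhang, C., Cao, X., Liu, W., Tsang, I., and Kwok, J. Nonparametric iterative machine teaching. *ICML*, 2023.
- Zhu, X. Machine teaching: An inverse problem to machine learning and an approach toward optimal education. *AAAI*, 2015.

## Appendix A: Details of the Proofs

We use three standard facts.

- **(F1)** (Vershynin, 2012, Theorem 5.39.) Suppose that every linear functional of $X\in\mathbb R^N$ has sub-Gaussian norm at most $L$ times its $L^2$ norm. For $A\ge A_0(L,\delta)$, the second moment matrix of $AN$ independent copies lies between $\frac34\mathbb EXX^\top$ and $\frac54\mathbb EXX^\top$ with probability at least $1-\delta$.
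- **(F2)** (Symmetrization and contraction; Ledoux & Talagrand, 1991.) For i.i.d. $s_j$, independent random signs $\sigma_j$, and a class of functions $h$,
$$\mathbb E\sup_h\Big|\frac1N\sum_j|h(s_j)|-\mathbb E|h|\Big|\le4\,\mathbb E\sup_h\Big|\frac1N\sum_j\sigma_jh(s_j)\Big|.$$
- **(F3)** (Vershynin, 2012, Proposition 5.16.) Let $X_j$ be independent, with $\mathbb EX_j^2=1$ and sub-Gaussian norm at most $C$. If $q_j\in[0,1]$ have finite sum $q$, then $\Pr(|\sum_jq_jX_j^2-q|>q/4)\le2\exp(-cq)$.

Write $u_{\rm init}=f_{\rm init}-f^*$. By (A1), $\|K\|\le\operatorname{tr}K\le1$. By (A1) and the Paley–Zygmund inequality, every $h\in\mathcal F$ satisfies
$$\|h\|_{L^4}\le C\|h\|,\qquad P(|h|\ge\|h\|/2)\ge c_0,\qquad \mathbb E|h|\ge c_0\|h\|/2,\tag{2}$$
where $c_0>0$ depends only on $L$.

### Proof of Proposition 1

Let $u=f-f^*$. For the square loss, $\ell'=\xi+u(x)$ and $D(f)=\|u\|^2$. By (2) and independence,
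$$\mathbb E[\ell'^2h^2]\le(2\mathbb E\xi^2+C\|u\|^2)\|h\|^2,\qquad \mathbb E|\xi h|\ge\tfrac{c_0}2\,\mathbb E|\xi|\,\|h\|.$$
Atomless noise makes $\ell'$ nonzero almost surely.

For the logistic loss, $0<|\ell'|\le1$ and $0<\ell''\le1$. Choose $M$ with $L^2/M^2\le c_0/4$. With probability at least $c_0/2$, both $|h|\ge\|h\|/2$ and $|f^*|\le M$ hold. On this event $|\xi|\ge1/(1+\exp M)$, which gives (A3).

If $\|u\|\le1$, then with probability at least $c_0/2$ we have $\|u\|/2\le|u|\le M$ and $|f^*|\le M$. On this event $\ell''\ge\exp(-2M)/4$ between $f^*(x)$ and $f(x)$. Hence $D(f)\ge c\|u\|^2$. ∎

### Stable square-loss teachers produce plans

Let $g_t=f_t(x_t)-y_t$ and $\bar g_t=f_{\rm init}(x_t)-y_t$, and suppose that $|\bar g_t|\le G_0$. Since $\eta_tk(x_t,x_t)\le1$,
$$|w_{t+1}-w_{\rm init}|^2-|w_t-w_{\rm init}|^2\le-\eta_tg_t^2+2\eta_tg_t\bar g_t .$$
Summing gives $\sum\eta_tg_t^2\le2G_0\sum\eta_t|g_t|$. By Cauchy–Schwarz,
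$$\sum_t|a_t|=\sum_t\eta_t|g_t|\le2G_0\sum_t\eta_t .\tag{3}$$

### Proof of Theorem 3

We may assume $\tau=\tau_\epsilon>0$, so $b(\tau)=\epsilon$. Put $W=(I+\tau^2K^2)^{-1}$ and $v=\tau KWu_{\rm init}/\epsilon$. Then $\|W^{1/2}u_{\rm init}\|=\epsilon$ and $\|v\|\le1$. By (A1), with probability at least $1-1/(2n)$,
$$m:=\max_{i\le n}|v(x_i)|\le C\sqrt{\log n}.$$

Collect repeated inputs, and write the error function of the plan as $u=u_{\rm init}-\sum_ia_ik_{x_i}$. The vector $a\in\mathbb R^n$ has at most $T$ nonzero entries, and $\sum_i|a_i|\le G\bar\eta T$. If $\|u\|\le\epsilon/2$, then
$$m\sum_i|a_i|\ge\sum_ia_iv(x_i)=\frac\tau\epsilon\langle Wu_{\rm init},u_{\rm init}-u\rangle\ge\frac{\tau\epsilon}2.\tag{4}$$
Hence $T\ge\tau\epsilon/(2G\bar\eta m)$, and in particular $T\ge1$.

For the other term, put $q_j=\tau^2\lambda_j^2/(1+\tau^2\lambda_j^2)$, so that $q=\sum_jq_j\ge d(\tau)/2$. Then
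$$Q(a):=\sum_jq_j\Big(\sum_ia_i\psi_j(x_i)\Big)^2=\tau^2\|W^{1/2}(u_{\rm init}-u)\|^2\le\tfrac94\tau^2\epsilon^2.\tag{5}$$

Let $s=\lfloor c_1d(\tau)/\log n\rfloor$ with $c_1$ small. If $T>s$ we are done, so suppose $1\le T\le s$. For a fixed unit vector $a$, (A4) and (F3) give $|Q(a)-q|\le q/4$ except with probability $2\exp(-cq)$.

Take a $1/4$-net of the unit sphere on each support of size $\min\{s,n\}$. These nets contain at most $(9n)^s$ points in total. The norm of a quadratic form is at most twice its largest absolute value on such a net. So for small $c_1$, with probability at least $1-1/(2n)$, every $s$-sparse $a$ satisfies
$$Q(a)\ge q|a|^2/2\ge d(\tau)|a|^2/4.$$

By (5), $|a|\le3\tau\epsilon/\sqrt{d(\tau)}$. By (4), $m\sqrt T|a|\ge\tau\epsilon/2$. Therefore $T\ge d(\tau)/(36m^2)$. Averaging the two lower bounds proves the theorem. ∎

### Proof of Theorem 4

In this proof, $c$ and $C$ do not depend on $A$ or $H$. Put $\tau_*=\max\{\tau_\epsilon,\bar\eta\}$. Then
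$$b(\tau_*)\le\epsilon,\qquad d(\tau_*)\le S,\qquad \tau_*\le S\bar\eta/\epsilon .$$
Since $\tau_0\le S\bar\eta/\epsilon$, Step 4 lasts at most $T$ rounds, and
$$\eta_t\le\frac{A\bar\eta}{H\Lambda},\qquad r\le\frac1{H\Lambda},\qquad\theta S\le\frac1{H\Lambda}.\tag{6}$$
The claims about rounds, examples, rates and queries follow. It remains to bound the error.

**Notation.** Let $u_t=f_t-f^*$ in Step 4. Thus $u_0=u_{\rm init}+\zeta$, where $\zeta$ is the change caused by the exam. Define
$$Rh=N^{-1/2}(h(s_j))_{j\le N},\qquad Jv=N^{-1/2}\sum_jv_jk_{s_j}.$$
Then $e_t=Ru_t$, $(Jv)(x)=\rho_x^\top v$ and $J^*=RK$. Put $\Gamma=J^*J=\mathbb E_x\rho_x\rho_x^\top$ and $b_\tau(u)^2=\langle u,(I+\tau^2K^2)^{-1}u\rangle$. The ridge regression identity gives
$$b_\tau(u)^2=\min_g\Big\{\|u-Kg\|^2+\frac{\|g\|^2}{\tau^2}\Big\},\qquad e^\top(I+\tau^2\Gamma)^{-1}e=\min_g\Big\{|e-J^*g|^2+\frac{\|g\|^2}{\tau^2}\Big\}.\tag{7}$$
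The second minimum is attained at $g=\tau^2J(I+\tau^2\Gamma)^{-1}e$. For $\tau=0$ we read $g=0$ and $\|g\|/\tau=0$.

**Lemma 9 (The exam represents the student).** *If $A$ is large enough, the following hold together with probability at least $1-\delta/2$.*

- *(a) $\frac34\Gamma\preceq\tilde\Gamma\preceq\frac54\Gamma$.*
- *(b) $\operatorname{tr}[\Gamma(I+\tau^2\Gamma)^{-1}]\le CS/\tau^2$ for all $0<\tau\le\tau_*$.*
- *(c) $\|\zeta\|\le C\epsilon$, and $\tau_0$ exists and is at most $\tau_*$.*
- *(d) For every $t$ and every $g\in L^2$,*
$$\|u_t-Kg\|\le C\big(|e_t-J^*g|+\|g\|/\tau_*+\epsilon\big).\tag{8}$$

*Proof.* We use five events, each with failure probability at most $\delta/10$. Part (a) is (F1), applied conditionally on the exam.

For (b), let $\Pi$ be the projection away from the eigenfunctions with $\lambda_j\ge1/\tau_*$, and let $n_*$ be their number. The operator $J-\Pi J$ has rank at most $n_*$. So the eigenvalues $\gamma_i$ of $\Gamma$ satisfy
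$$\sum_i\min\{1,\tau_*^2\gamma_i\}\le n_*+\tau_*^2\|\Pi J\|_{\rm HS}^2 .$$
Since $\mathbb E[k_x\otimes k_x]=K^2$, the right side has mean $d(\tau_*)\le S$. Markov's inequality gives (b).

For (c), let $\bar k=N^{-1}\sum_jk(s_j,s_j)$, which is at most $C$ by Markov's inequality. The exam moves the parameter by at most $(\epsilon/N)\sum_j\sqrt{k(s_j,s_j)}\le\epsilon\bar k^{1/2}$. Therefore $\|\zeta\|\le C\epsilon$ and $|R\zeta|\le\epsilon\bar k\le C\epsilon$.

Let $g_*$ attain the first minimum in (7) for $u_{\rm init}$ and $\tau_*$. Then $\|g_*\|\le\tau_*\epsilon$, and Markov's inequality gives $|R(u_{\rm init}-Kg_*)|\le C\epsilon$. By (7) and (a), $e_0^\top(I+\tau_*^2\tilde\Gamma)^{-1}e_0\le C\epsilon^2\le A^2\epsilon^2$. This proves (c).

For (d), condition on the candidates. Let $V$ be spanned by $u_{\rm init}$, the functions $k_x$ of all $2T$ candidates, and the first $n_*$ eigenfunctions. This space is independent of the exam and has dimension at most $4T$. It contains $u_t-\zeta$, whichever candidates are chosen. Consider
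$$\mathcal H=\{v-K\Pi g:\ v\in V,\ \|v\|\le2,\ \|g\|\le\tau_*\}.$$
By Cauchy–Schwarz,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_j\sigma_jh(s_j)\Big|\le2\sqrt{\frac{\dim V}N}+\sqrt{\frac{\tau_*^2\operatorname{tr}(\Pi K^2)}N}\le\frac5{\sqrt A}.$$
For large $A$, (F2), (2) and Markov's inequality show that every $h\in\mathcal H$ with $\|h\|=1$ has $|Rh|\ge N^{-1}\sum_j|h(s_j)|\ge c_0/4$.

Now let $h=v-Kg$ with $v\in V$, $\|h\|=1$ and $\|g\|\le\tau_*$. Since $K(I-\Pi)g\in V$ and $\|K\Pi g\|\le1$, we have $h\in\mathcal H$. By homogeneity, for all $v\in V$ and all $g$,
$$\|v-Kg\|\le(4/c_0)|R(v-Kg)|+\|g\|/\tau_* .$$
Taking $v=u_t-\zeta$ gives (8). ∎

We record a consequence. Suppose that (a) holds, that (8) holds at time $t$, and that $\tau\le\tau_*$. Put $m^2=e_t^\top(I+\tau^2\tilde\Gamma)^{-1}e_t$ and $g=\tau^2J(I+\tau^2\Gamma)^{-1}e_t$. Then (7) and (8) give
$$\|u_t-Kg\|\le C(m+\epsilon),\qquad b_\tau(u_t)\le C(m+\epsilon).\tag{9}$$
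For $\tau\le1$ we also have $\|u\|\le\sqrt2\,b_\tau(u)$. If $\tau_0\le1$, the error is therefore already at most $CA\epsilon$. Assume from now on that $\tau_0>1$.

**The potential.** Define
$$W_t=(I+\tau_t^2\tilde\Gamma)^{-1},\qquad M_t=\tau_t^2K(I+\tau_t^2K^2)^{-1},\qquad\beta_t=Ar/\tau_t,$$
$$\Phi_t=e_t^\top W_te_t+\beta_t\langle u_t,M_tu_t\rangle\ \ge0 .$$
The teacher does not need to compute $\Phi_t$. By Cauchy–Schwarz,
$$\langle u,M_tu\rangle\le\tau_t\|u\|\,b_{\tau_t}(u).\tag{10}$$

**Lemma 10 (One round).** *Let $A$ be large, and let $H$ be large in terms of $A$. Suppose that (a)–(c) hold, that (8) holds at time $t$, and that $\Phi_t\le r^2$. Then, in expectation over the next pair of candidates,*
$$\mathbb E\,\Phi_{t+1}\le\Phi_t+\frac{CA^3\theta r^2}{H\Lambda}.$$

*Proof.* We omit the index $t$ and mark quantities at time $t+1$ by $+$. Write $D=D(f_t)$. The teacher's score is $h=h_1+\beta_+u$, where $v=W_+e$ and $h_1=Jv$. Put
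$$Y=\|h_1\|+\beta_+\|u\|.$$
Since $\tau_+\ge\tau/2$, we have $e^\top W_+e\le4r^2$. Also $\|h_1\|^2\le\frac43v^\top\tilde\Gamma v\le\frac43e^\top W_+e/\tau_+^2$. Together with (9), this gives
$$\|h_1\|\le3r/\tau_+=3\beta_+/A,\qquad b_{\tau_+}(u)\le Cr.\tag{11}$$

*Step 1: the two parts of the score do not cancel.* Let $v^\circ=(I+\tau_+^2\Gamma)^{-1}e$ and $h^\circ=Jv^\circ$. By (9), $\|u-\tau_+^2Kh^\circ\|\le Cr$. Since $K$ is positive semidefinite,
$$\langle h^\circ,u\rangle\ge-Cr\|h^\circ\|.$$
By (a), $\tilde\Gamma-\Gamma=\Gamma^{1/2}E\Gamma^{1/2}$ for a matrix $E$ of norm at most $1/4$. The identity
$$v^\circ-v=\tau_+^2(I+\tau_+^2\Gamma)^{-1}(\tilde\Gamma-\Gamma)v$$
then gives $\|h^\circ-h_1\|=|\Gamma^{1/2}(v^\circ-v)|\le\|h_1\|/4$. Thus, for a constant $C_1$,
$$\langle h_1,u\rangle\ge-\|h_1\|\big(\|u\|/4+C_1r\big).$$
If $\|u\|\ge4C_1r$, the right side is at least $-\|h_1\|\|u\|/2$, and so $\|h\|\ge Y/2$. Otherwise the triangle inequality gives $\|h\|\ge Y-8C_1\beta_+r$. In both cases,
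$$\|h\|\ge Y/2-C\beta_+r.\tag{12}$$

*Step 2: the gain from choosing.* Let $\mathcal G$ be the expected value of $\ell'h(x)$ at the chosen candidate. We claim that
$$\mathcal G\ge c\,(Y+\beta_+D)-C\beta_+r.\tag{13}$$
Put $\Delta=\ell'(f_t(x),y)-\xi$. Since $\ell'$ is nondecreasing and 1-Lipschitz, $\mathbb E\Delta^2\le D\le\|u\|^2$.

First suppose that $\|u\|\le1/(8L)$. Independent copies $X,X'$ of a centered variable satisfy $\mathbb E\max\{X,X'\}\ge\mathbb E|X|/2$, by Jensen's inequality. Applying this to $\xi h(x)$ and using (A3),
$$\mathcal G\ge\frac{\|h\|}{2L}-2\,\mathbb E|\Delta h|\ge\frac{\|h\|}{4L}.$$
Since $D\le\|u\|$, (13) follows from (12).

Now suppose that $\|u\|>1/(8L)$. By convexity, $D(f^*+su)/s$ is nondecreasing in $s>0$. So (A2) gives $D\ge\|u\|/(8L^2)\ge1/(64L^3)$. The maximum of the two scores is at least their average, so
$$\mathcal G\ge\mathbb E[\Delta h]\ge\beta_+D-\sqrt D\,\|h_1\|.$$
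By (11), this is at least $\beta_+D/2$ for large $A$. Also $Y\le C\beta_+D$, and (13) follows again.

*Step 3: the cost of lowering $\tau$.* We have $|\tilde\Gamma^{1/2}We|\le r/\tau$. Therefore
$$e^\top(W_+-W)e=(\tau^2-\tau_+^2)\,v^\top\tilde\Gamma We\le3\theta\tau r\|h_1\|.$$
Comparing eigenvalues shows that $\beta M\succeq(1-\theta)\beta_+M_+$. By (10) and (11),
$$\langle u,(\beta_+M_+-\beta M)u\rangle\le\theta\beta_+\langle u,M_+u\rangle\le C\theta\tau r\,\beta_+\|u\|.$$
Since $\eta=A\theta r\tau$, these two terms add up to at most $(C/A)\eta Y$.

*Step 4: the SGD update.* For the chosen candidate, expanding the two quadratic forms gives
$$\Phi_+=e^\top W_+e+\beta_+\langle u,M_+u\rangle-2\eta\ell'\big[h(x)-\beta_+q(x)\big]+\eta^2\ell'^2\big[\rho_x^\top W_+\rho_x+\beta_+\langle k_x,M_+k_x\rangle\big].$$
Here $q=u-KM_+u=(I+\tau_+^2K^2)^{-1}u$, so $\|q\|\le b_{\tau_+}(u)\le Cr$.

A nonnegative function of the chosen candidate has mean at most twice its mean under $P$. Thus (A2) gives $\mathbb E|\ell'q(x)|\le Cr(1+D)$.

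The last bracket is a sum of squares of functions in $\mathcal F$. By (a) and (b), its mean under $P$ is
$$\operatorname{tr}(W_+\Gamma)+\beta_+\operatorname{tr}(M_+K^2)\le CS/\tau_+^2+\beta_+ .$$
We apply (A2) to each square and use $\eta/(\beta_+\tau_+^2)\le2\theta$. The last term of the expansion then has mean at most $C\eta\beta_+(1+D)(\theta S+\eta)$.

Combining the steps,
$$\mathbb E\Phi_+-\Phi\le-2c\eta(Y+\beta_+D)+\frac CA\eta Y+C\eta\beta_+(1+D)(r+\theta S+\eta).$$
For large $A$, the terms in $Y$ have a nonpositive sum. By (6), $r+\theta S+\eta\le3A/(H\Lambda)$, so for large $H$ the same holds for the terms in $D$. Finally, $\eta\beta_+\le2A^2\theta r^2$. ∎

**Conclusion of the proof.** Condition on exam and calibration data for which (a)–(c) hold. The decisions before round $t$ do not depend on the later pairs, so the pair used in round $t$ is independent of the past.

Let $\nu\le T$ be the first time at which $\Phi_t>r^2$, or (8) fails, or $\tau_t\le1$. This is a stopping time, because the validity of (8) at time $t$ depends only on $u_t$ and the exam. By (9) and (10),
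$$\Phi_0\le A^2\epsilon^2+Ar\|u_0\|\cdot CA\epsilon\le CA^2r^2/H .$$
Lemma 10 and $T\theta\le2\Lambda$ now give $\mathbb E\Phi_\nu\le CA^3r^2/H$. For large $H$, Markov's inequality yields $\Pr(\Phi_\nu>r^2)\le\delta/2$.

So with probability at least $1-\delta$, all of Lemma 9 holds and $\Phi_\nu\le r^2$. On this event $\tau_\nu\le1$, which means that teaching ends at time $\nu$. By (9),
$$\|u_\nu\|\le\sqrt2\,b_{\tau_\nu}(u_\nu)\le Cr=CH\epsilon .\qquad∎$$

### Proofs of Theorem 5 and Corollary 6

Apply Theorem 3 with accuracy $2\epsilon$. Its event has probability above $1/2$, so it meets the event on which the plan exists. Hence $\mathrm{TD}(2\epsilon)\le CGT^*\log n$, and Theorem 4 applies.

For the corollary, $d(\tau)\le p$ and
$$\tau^2b(\tau)^2\le\sum_j\frac{\langle u_{\rm init},\psi_j\rangle^2}{\lambda_j^2}\le\frac{|w_{\rm init}-w^*|^2}{\lambda_{\min}}.$$
It remains to note that $\epsilon\tau_\epsilon=\tau_\epsilon b(\tau_\epsilon)$. ∎

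### Proof of Proposition 7

Here $w^*=(0,1)$ and $k(x,x)=k_0:=\frac12+\lambda$. Write $a_t=\eta_t\ell'$. Success in $T$ rounds forces the second coordinate of $w$ to reach $1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\lambda T\sum_ta_t^2.\tag{14}$$

*Part 1.* With probability at least $1-\delta$, for each of the four inputs, every point of $[-1,1]$ is within $\sqrt\lambda$ of a noise value in the pool.

Fix a round and its chosen input $x$. Put $p=f_t(x)-f^*(x)$ and $g^\circ=p/(\eta_tk_0)$, and assume by symmetry that $p\ge0$. Among the examples with input $x$, both greedy rules pick the residual $g=\ell'\in[p-1,p+1]$ that is closest to $g^\circ\ge p$.

If $g^\circ\le p+1$, then $|g-g^\circ|\le\sqrt\lambda$. Otherwise $0\le g\le g^\circ$. In both cases $g(g^\circ-g)\ge-\sqrt\lambda|g|$. The step therefore lowers $|w-w^*|^2$ by
$$\eta_t^2k_0\big(g^2+2g(g^\circ-g)\big)\ge k_0(a_t^2/2-2\lambda).$$
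Summing gives $\sum a_t^2\le4+4\lambda T$. With (14), this implies $\lambda T\ge1/20$.

*Part 2.* Write the two predictors as $c_1z_1+c_2z_2$ and $\tilde c_1z_1+\tilde c_2z_2$, with step coefficients $a_t$ and $\tilde a_t$. Then
$$c_2=-\lambda\sum_ta_tz_{2,t},\qquad \tilde c_2=-9\lambda\sum_t\tilde a_tz_{2,t}.$$
By (3) with $G_0=2$, we have $|c_2-\tilde c_2|\le40\lambda T$ at all times. Each step replaces $c_1-\tilde c_1$ by a convex combination of itself and $\pm(c_2-\tilde c_2)$, so it obeys the same bound. Hence $|a_t-\tilde a_t|\le80\lambda T$, and at the end $|9c_2-\tilde c_2|\le720\lambda^2T^2$. Success for both students requires $9c_2-\tilde c_2\ge3\sqrt\lambda$, so $T\ge\lambda^{-3/4}/16$.

*Part 3.* Without noise, $\ell'=p$. Each step lowers $|w-w^*|^2$ by $2\eta_tp^2-\eta_t^2k_0p^2\ge a_t^2$. So $\sum a_t^2\le1$, and (14) gives the claim. ∎

### Proof of Proposition 8

Let the input be uniform on $\{1,\dots,m\}$, with $f_{\rm init}=0$ and $f^*\equiv1/(2m)$. Student $i^*$ has the kernel
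$$k(i,j)=\frac1{2m}+\frac12\mathbf 1\{i=j\ne i^*\}.$$
Since $k_{i^*}=f^*$, a plan of one round has zero error.

Until $i^*$ is taught, the answers are those of the kernel with no exceptional input. An imitation teacher therefore teaches $i^*$ within $m/8$ rounds with probability at most $1/8$. If it does not, then $f=\sum_{i\in I}c_ik_i$ with $|I|\le m/8$ and $i^*\notin I$. Put $s=\sum_ic_i$ and $c_i=0$ outside $I$. Then
$$f(i)-f^*(i)=\frac{s-1}{2m}+\frac{c_i}2 .$$

Suppose that the error is at most $1/(8m)$. The inputs outside $I$ force $|s-1|\le0.27$, and so $\sum_{i\in I}(f(i)-f^*(i))>1/3$. By Cauchy–Schwarz, this sum is at most $\sqrt{m|I|}\,\|f-f^*\|<1/20$, a contradiction. ∎
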